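\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Equivalence and separation of Gaussian probabilities in Large Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baldi proved that a Gaussian sequence converging in law has the Large Deviations of its limit. We find how far this comparison extends, by giving a necessary and sufficient condition for two arbitrary Gaussian sequences in a separable Banach space to have the same Large Deviations. The condition contains a sharp lower bound on the speed, and if this bound fails the laws are exponentially separated along a subsequence. For bounded weak variances the same condition characterizes exponential equivalence. We construct examples in $c_0$ and in $\ell_p$, $2<p<\infty$, where exponential equivalence holds but no coupling with Gaussian difference achieves it.
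\end{abstract}

\section{Introduction}
Consider two sequences $(X_n)_n$, $(Y_n)_n$ of Gaussian r.v.'s, with laws $\mu_n$, $\nu_n$, in a real separable Banach space $E$, and a speed $g$, that is a sequence of positive numbers tending to infinity. We ask when $(g_n^{-1/2}X_n)_n$ and $(g_n^{-1/2}Y_n)_n$ have the same Large Deviations (LD) at speed $g$.

For a fixed Gaussian r.v.\ $Y$, the Large Deviation Principle (LDP) for $(g_n^{-1/2}Y)_n$ is classical \cite{dv}. Baldi (\cite{baldi}, Theorem 1.1) proved that $(g_n^{-1/2}X_n)_n$ satisfies the same LDP, at every speed, as soon as $X_n\to Y$ in law; see Chevet \cite{chevet} for an earlier result of this kind. Arcones \cite{arcones} gave necessary and sufficient conditions for a sequence of Gaussian processes to satisfy an LDP in the sup norm with a good rate function. All these results concern exponentially tight sequences. Here both laws move, and we assume nothing about tightness, the means or the size of the variances.

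There may then be no good rate function, so we compare probabilities directly. Let $A^r=\{x;\,d(x,A)\le r\}$. We say that $(X_n)_n$ is {\it LD dominated} by $(Y_n)_n$ at speed $g$ if for all $\delta,R>0$ there is $n_0$ such that, for $n\ge n_0$ and every Borel set $A$,
\begin{equation}\label{dom}
\P(g_n^{-1/2}X_n\in A)\le \e^{\delta g_n}\,\P(g_n^{-1/2}Y_n\in A^\delta)+\e^{-Rg_n}.
\end{equation}
The sequences are {\it LD equivalent} if each dominates the other. This is the notion of closeness behind the Prokhorov-type metric for Large Deviations of \cite{jo}. If one rescaled sequence satisfies an LDP with a good rate function, it means exactly that the other satisfies the same LDP (Lemma \ref{ldp}).

For a Gaussian probability $\mu$ and $\theta$ in the dual $E'$, let $Q_\mu(\theta)$ be the variance of $\langle\theta,\cdot\rangle$ under $\mu$. Our criterion involves the quantities
\begin{align*}
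\eta(\mu,\nu)&=\sup_{\theta\ne0}\frac{(Q_\mu(\theta)-Q_\nu(\theta))^+}{Q_\nu(\theta)+\|\theta\|^2},\\
D(\mu,\nu)&=\inf_\pi\Bigl\{H(\pi_1|\mu)+H(\pi_2|\nu)+\frac12\int\|x-y\|^2\,d\pi(x,y)\Bigr\}.
\end{align*}
Here $\pi$ ranges over all probabilities on $E\times E$, $\pi_1,\pi_2$ are its marginals and $H$ is the relative entropy. Thus $D$ is the entropy-transport functional of \cite{lms}, with quadratic cost, restricted to probabilities. It is symmetric and finite.

\begin{theorem}\label{main}
Let $(X_n)_n$, $(Y_n)_n$ be any sequences of Gaussian r.v.'s in $E$. Then $(X_n)_n$ is LD dominated by $(Y_n)_n$ at speed $g$ if and only if
\begin{itemize}
\item[a)] $\eta(\mu_n,\nu_n)\to0$,
\item[b)] $D(\mu_n,\nu_n)=o(g_n)$.
\end{itemize}
Hence they are LD equivalent if and only if, in addition, $\eta(\nu_n,\mu_n)\to0$. If b) fails, there are $\delta>0$ and closed sets $A_n$ such that, for infinitely many $n$,
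\begin{equation}\label{sep}
\P(g_n^{-1/2}X_n\notin A_n)+\P(g_n^{-1/2}Y_n\in A_n^\delta)\le\e^{-\delta g_n}.
\end{equation}
\end{theorem}

Condition a) does not involve $g$, so $D(\mu_n,\nu_n)$ is a critical speed. Condition b) asks for very little closeness. By Lemma \ref{coup}, it holds exactly when there are couplings such that
\begin{equation}\label{overlap}
\P(\|X_n-Y_n\|\le\delta\sqrt{g_n})=\e^{-o(g_n)}\qquad\text{for every }\delta>0 .
\end{equation}
One may read the theorem as a Feldman--H\'ajek dichotomy for Large Deviations. Once a) holds in both directions, either the two laws are LD equivalent or their typical values are separated as in \eqref{sep}.

If both rescaled sequences tend to $0$ in probability, sufficiency can be obtained from Borell's inequality and the Cameron--Martin formula, which estimate each side of \eqref{dom} by a reproducing kernel norm. The difficulty lies outside this regime, where these norms no longer describe the probabilities.

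The second proof in \cite{baldi} goes through {\it exponential equivalence}, by which we mean the existence of couplings with
\begin{equation}\label{ee}
\lim_{n\to\infty}\frac1{g_n}\log\P(\|X_n-Y_n\|>\delta\sqrt{g_n})=-\infty\qquad\text{for every }\delta>0 .
\end{equation}
For a quadratic form $q$ on $E'$ let $\|q\|=\sup_{\|\theta\|\le1}|q(\theta)|$. We call $\|Q_\mu\|$ the {\it weak variance} of $\mu$, and we write $W_1(\mu,\nu)$ for the minimum of $\E\|X-Y\|$ over all couplings of $\mu$ and $\nu$.

\begin{theorem}\label{main2}
If the weak variances of the Gaussian laws $\mu_n,\nu_n$ are bounded, the following are equivalent:
\begin{itemize}
\item[i)] $(X_n)_n$ and $(Y_n)_n$ are LD equivalent at speed $g$;
\item[ii)] there are couplings satisfying \eqref{ee};
\item[iii)] $\|Q_{\mu_n}-Q_{\nu_n}\|\to0$ and $W_1(\mu_n,\nu_n)=o(\sqrt{g_n})$.
\end{itemize}
\end{theorem}

The argument of \cite{baldi} \S4 obtains \eqref{ee} by treating the difference of the two r.v.'s as Gaussian. We show that no argument of this kind can yield Theorem \ref{main2} in general. For centered sequences with bounded weak variances and $\E\|X_n\|+\E\|Y_n\|=o(\sqrt{g_n})$, Theorem \ref{gauss} identifies the spaces where Gaussian differences are always enough. They include the spaces of cotype 2, but not $c_0$, $\mathcal C([0,1])$ or $\ell_p$ with $p>2$.

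In \S\ref{s2} we prove the inequality on which the rest depends. Theorem \ref{main} is deduced in \S\ref{s3}, and \S\ref{s4} deals with exponential equivalence. In \S\ref{s5} we compute critical speeds and give counterexamples. One of them answers the question raised after Theorem 2.3 of \cite{baldi}: in every infinite dimensional $E$, exponential tightness at all speeds fails to imply tightness.

\section{A comparison inequality for Gaussian probabilities}\label{s2}
We refer to \cite{bog} for the standard facts on Gaussian probabilities. Let $I_\mu$ be the convex conjugate of $\frac12Q_\mu$. It equals half the squared norm of the reproducing kernel Hilbert space (RKHS) on that space, it is $+\infty$ elsewhere, and its conjugate is $\frac12Q_\mu$. For a bounded Lipschitz function $f:E\to\R$, $a\ne0$ and $s>0$, define
\begin{gather*}
\Lambda_\mu^af(x)=\frac1a\log\int\e^{af(x+y)}\,d\mu(y),\\
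S_\mu^sf(x)=\sup_{w\in E}\Bigl(f(x+w)-\frac{I_\mu(w)}s\Bigr),\qquad
N^sf(x)=\sup_{z\in E}\Bigl(f(x+z)-\frac{\|z\|^2}{2s}\Bigr).
\end{gather*}
The superscripts are parameters, not powers.

\begin{theorem}\label{ineq}
Let $0<\eps\le1$, let $\mu,\nu$ be Gaussian probabilities on $E$ with $\eta(\mu,\nu)\le\eps/18$, and let $D=D(\mu,\nu)$. For every bounded Lipschitz $f$,
\begin{equation}\label{fun}
\log\int\e^f\,d\mu\le\frac1{1+\eps}\log\int\e^{(1+\eps)N^\eps f}\,d\nu+\frac{648\,D}{\eps^2}.
\end{equation}
Consequently, for every Borel set $A$ and $r>0$,
\begin{equation}\label{set}
\mu(A)\le\e^{648D/\eps^2}\Bigl(\nu(A^r)^{1/(1+\eps)}+\e^{-r^2/(8\eps)}\Bigr).
\end{equation}
\end{theorem}

The three families of operators preserve bounded Lipschitz functions and their order. They commute with translations and with the addition of constants, and they increase with the parameter. Inequalities between operators are meant pointwise, for all $f$, and can therefore be composed. The operator $S^s_\mu$ depends only on the form $sQ_\mu$. Moreover, if $T$ is any of these operators,
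\begin{equation}\label{rules}
\Lambda^a_\mu\Lambda^a_\nu=\Lambda^a_{\mu*\nu}=\Lambda^a_\nu\Lambda^a_\mu,\qquad N^sN^t=N^{s+t},\qquad N^sT\le TN^s .
\end{equation}
For the last relation, apply $T$ to $f(\cdot+z)-\|z\|^2/(2s)\le N^sf$ and take the supremum over $z$. It allows us to move all factors $N$ to the right, which we shall do without comment.

Part 1) of the next lemma is a weighted form of Maurey's infimum convolution inequality (\cite{maurey}, see also \cite{bgl}). Part 2) is the Gaussian case of Wang's Harnack inequality \cite{wang}. We include their short proofs.

\begin{lem}\label{four}
Let $\mu,\nu$ be Gaussian probabilities and $a,b,s>0$.
\begin{itemize}
\item[1)] $\Lambda_\mu^a\le\Lambda_\mu^{-b}S_\mu^{a+b}$.
\item[2)] $S_\mu^a\Lambda_\mu^b\le\Lambda_\mu^{a+b}$.
\item[3)] If $\eta(\mu,\nu)\le b$, then $S_\mu^s\le S_\nu^{(1+b)s}N^{bs}$.
\item[4)] If $\mu',\nu'$ are the images of $\mu,\nu$ under $x\mapsto cx$, $c\ne0$, then
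\[
\Lambda_{\mu'}^{-b}\le\Lambda_{\nu'}^{b}N^{bc^2}+D(\mu,\nu)/b .
\]
\end{itemize}
\end{lem}

\begin{proof}
By translation invariance it is enough to check the inequalities at $x=0$.

1) Let $\gamma$ be the standard Gaussian law on $\R^d$ and $0<\lambda<1$. By the Pr\'ekopa--Leindler inequality, if
\[
\lambda u(y)+(1-\lambda)v(z)\le\tfrac12\lambda(1-\lambda)|y-z|^2\qquad\text{for all }y,z\in\R^d,
\]
then $(\int\e^ud\gamma)^\lambda(\int\e^vd\gamma)^{1-\lambda}\le1$. Let $x_0$ be the mean of $\mu$, $(e_i)_i$ an orthonormal basis of its RKHS and $L(y)=x_0+\sum_{i\le d}y_ie_i$. Put $\tilde f=S_\mu^{a+b}f$. As $f(Ly)-\tilde f(Lz)\le|y-z|^2/(2(a+b))$, we may take $\lambda=b/(a+b)$, $u=af\circ L$ and $v=-b\tilde f\circ L$. This gives
\[
\frac1a\log\int\e^{af\circ L}\,d\gamma\le-\frac1b\log\int\e^{-b\tilde f\circ L}\,d\gamma .
\]
As $d$ increases, the image of $\gamma$ under $L$ converges weakly to $\mu$. Both $f$ and $\tilde f$ are bounded and continuous, so 1) follows.

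2) If $I_\mu(w)<\infty$, the translate of $\mu$ by $w$ has a density with respect to $\mu$ whose $L^p(\mu)$ norm is $\e^{(p-1)I_\mu(w)}$. H\"older's inequality with $p=(a+b)/a$ gives
\[
\int\e^{bf(w+y)}\,d\mu(y)\le\Bigl(\int\e^{(a+b)f}\,d\mu\Bigr)^{b/(a+b)}\e^{bI_\mu(w)/a},
\]
that is $\Lambda^b_\mu f(w)-I_\mu(w)/a\le\Lambda_\mu^{a+b}f(0)$.

3) The function
\[
G(w)=\inf_{u+z=w}\Bigl(\frac{I_\nu(u)}{(1+b)s}+\frac{\|z\|^2}{2bs}\Bigr)
\]
is convex and locally bounded, hence continuous. Its conjugate is
\[
G^*(\theta)=\tfrac s2\bigl((1+b)Q_\nu(\theta)+b\|\theta\|^2\bigr)\ge\tfrac s2Q_\mu(\theta).
\]
Thus $G=G^{**}\le I_\mu/s$, which implies 3).

4) Let $\pi$ be a probability on $E\times E$ and $\tilde f=N^{bc^2}f$. The variational formula for the entropy gives
\begin{align*}
\Lambda^{-b}_{\mu'}f(0)&\le\int f(cy)\,d\pi_1(y)+\frac1bH(\pi_1|\mu),\\
\int\tilde f(cz)\,d\pi_2(z)&\le\Lambda_{\nu'}^b\tilde f(0)+\frac1bH(\pi_2|\nu).
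\end{align*}
Integrate $f(cy)\le\tilde f(cz)+\|y-z\|^2/(2b)$ with respect to $\pi$, combine the three inequalities and minimize over $\pi$.
\end{proof}

We shall split $\mu$ into many independent pieces, as in the proof of Theorem 2.3 of \cite{baldi}, and replace them by pieces of $\nu$. By 1), each piece is bounded by an average with a small exponent followed by a supremum over shifts. By 2), that supremum is absorbed by the {\it next} piece. The last supremum has no piece to absorb it. For this reason we replace only half of the pieces, exchange the two halves, and then replace the others.

\begin{proof}[Proof of Theorem \ref{ineq}]
Let $m$ be the smallest even integer $\ge4/\sqrt\eps$, so that $m\le6/\sqrt\eps$. Put $k=m^2/2$, $b=1/k$ and $h=1/m^2=b/2$. Then
\[
\eta(\mu,\nu)\le\eps/18\le b\le\eps/8\le1/8 .
\]
Choose $c_1,\dots,c_{2k}\in\{-1/m,1/m\}$ with exactly $(m^2+m)/2$ positive terms. Then $\sum c_j=\sum c_j^2=1$. Hence every Gaussian law, centered or not, is the convolution of its images under the maps $x\mapsto c_jx$.

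Denote by $M_j^a$ and $V_j^a$ the operators $\Lambda^a$ of the $j$-th images of $\mu$ and $\nu$. These images have the forms $hQ_\mu$ and $hQ_\nu$. For a set $J$ of $k$ indices let $M_J^a=\prod_{j\in J}M_j^a$ and $V_J^a=\prod_{j\in J}V_j^a$. These are the operators $\Lambda^a$ of Gaussian laws with forms $\frac12Q_\mu$ and $\frac12Q_\nu$.

We claim that, for $1\le a\le3/2$,
\begin{equation}\label{block}
M_J^a\le V_J^{a+4b}\,S_\mu^{h(a+b)}N^{3b/2}+k^2D .
\end{equation}
Write $S=S_\mu^{h(a+b)}$ and $J=\{j_1,\dots,j_k\}$. Parts 1) and 4) of Lemma \ref{four} give $M_j^a\le V_j^bSN^{bh}+kD$. We compose these inequalities and regroup the factors:
\[
M_J^a\le V_{j_1}^b\,(SV_{j_2}^b)\cdots(SV_{j_k}^b)\,SN^{kbh}+k^2D .
\]
We have $a+b\le2$, hence $(1+b)(a+b)+b\le a+4b$. Parts 3) and 2) then give
\[
SV_j^b\le S_\nu^{h(1+b)(a+b)}V_j^bN^{2bh}\le V_j^{a+4b}N^{2bh}.
\]
As $V_{j_1}^b\le V_{j_1}^{a+4b}$ and $3kbh=3b/2$, this proves \eqref{block}.

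Now split the indices into two sets $J,K$ of $k$ elements and let $a=1+4b\le3/2$. By part 2),
\[
S_\mu^{h(1+b)}M_K^1\le M_K^{1+b(1+b)}\le M_K^a .
\]
Using \eqref{block} with exponent $1$, and then the first relation in \eqref{rules}, we get
\[
\Lambda_\mu^1=M_J^1M_K^1\le V_J^aM_K^aN^{3b/2}+k^2D=M_K^aV_J^aN^{3b/2}+k^2D .
\]
We apply \eqref{block} again, this time to $M_K^a$:
\[
\Lambda^1_\mu\le V_K^{a+4b}\,S_\mu^{h(a+b)}V_J^aN^{3b}+2k^2D .
\]
By parts 3) and 2),
\[
S_\mu^{h(a+b)}V_J^a\le V_J^{a+b(1+b)(a+b)}N^{2bh}\le V_J^{a+4b}N^b .
\]
Therefore $\Lambda_\mu^1\le\Lambda_\nu^{1+8b}N^{4b}+2k^2D$. Since $8b\le\eps$ and $k\le18/\eps$, evaluation at $0$ gives \eqref{fun}.

For \eqref{set}, assume $A\neq\emptyset$ and let $t=r^2/(8\eps)$ and $f(x)=-t\min(1,2d(x,A)/r)$. Then $f=0$ on $A$ and $N^\eps f\le0$. If $x\notin A^r$, for each $z$ either $\|z\|\ge r/2$ or $d(x+z,A)\ge r/2$, so $N^\eps f(x)\le-t$. It remains to use \eqref{fun} and the subadditivity of $u\mapsto u^{1/(1+\eps)}$.
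\end{proof}

\section{Large Deviations}\label{s3}
We shall use Strassen's theorem (\cite{strassen}, see also \cite{dudley} \S11.6): if $\mu(A)\le\nu(A^r)+\beta$ for all closed $A$, there is a coupling of $\mu$ and $\nu$ with $\P(\|X-Y\|>r)\le\beta$. The link between couplings and $D$ is as follows.

\begin{lem}\label{coup}
If a coupling of $\mu,\nu$ satisfies $\P(\|X-Y\|\le r)\ge\kappa>0$, then
\[
D(\mu,\nu)\le\tfrac12r^2+2\log(1/\kappa).
\]
Conversely, if $D(\mu,\nu)<d$, some coupling satisfies $\P(\|X-Y\|^2\le8d)\ge\frac14\e^{-4(d+1)}$. In particular, condition b) of Theorem \ref{main} is equivalent to the existence of couplings satisfying \eqref{overlap}.
\end{lem}

\begin{proof}
For the first statement take for $\pi$ the law of $(X,Y)$ given $\|X-Y\|\le r$. Its marginals have densities at most $1/\kappa$.

For the second, take $\pi$ of total cost less than $d$ and let $u,v$ be the densities of its marginals. As $\int\log^+u\,d\pi_1\le H(\pi_1|\mu)+1$, and likewise for $v$, each of the inequalities
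\[
\|x-y\|^2\le8d,\qquad\log u(x)\le4(d+1),\qquad\log v(y)\le4(d+1)
\]
fails with $\pi$-probability at most $\frac14$. Restrict $\pi$ to the set where all three hold and multiply it by $\e^{-4(d+1)}$. The marginals of this measure are bounded by $\mu$ and $\nu$. Adding the normalized product of the two remainders gives the coupling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Note that \eqref{dom} amounts to
\[
\mu_n(A)\le\e^{\delta g_n}\nu_n(A^{\delta\sqrt{g_n}})+\e^{-Rg_n}\qquad\text{for all Borel }A,
\]
and that it is enough to consider $\delta\le1\le R$.

Assume a) and b). Let $\eps=\delta^2/(24R)$ and $r=\delta\sqrt{g_n}$, so that $r^2/(8\eps)=3Rg_n$. For large $n$, Theorem \ref{ineq} applies and $648D(\mu_n,\nu_n)/\eps^2\le\delta g_n/2$. For $u\in[0,1]$ we have
\[
u^{1/(1+\eps)}\le\e^{3R\eps g_n}u+\e^{-3Rg_n},
\]
as one sees by distinguishing whether the left side exceeds $\e^{-3Rg_n}$. Since $3R\eps\le\delta/2$, \eqref{set} gives
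\[
\mu_n(A)\le\e^{\delta g_n}\nu_n(A^r)+2\e^{(\delta/2-3R)g_n},
\]
and domination follows.

Assume next that b) fails, so that $D(\mu_n,\nu_n)\ge cg_n$ for some $c>0$ and infinitely many $n$. Choose $\delta>0$ with $\delta^2/2+2\delta<c$. Suppose that, for one of these $n$, all closed sets satisfied
\[
\mu_n(E\setminus A)+\nu_n(A^{\delta\sqrt{g_n}})\ge\e^{-\delta g_n}.
\]
Strassen's theorem would give a coupling with $\P(\|X_n-Y_n\|\le\delta\sqrt{g_n})\ge\e^{-\delta g_n}$, and Lemma \ref{coup} would give $D(\mu_n,\nu_n)<cg_n$. This contradiction proves \eqref{sep}. For large $n$, \eqref{sep} is incompatible with \eqref{dom} for the parameter $\delta/2$. Hence domination implies b).

Finally we show that domination implies a). Fix $0<\delta\le1$. For $\|\theta\|=1$, let $m,s$ be the mean and standard deviation of $\langle\theta,X_n\rangle$, and $m',s'$ those of $\langle\theta,Y_n\rangle$. For large $n$, uniformly in $\theta$,
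\[
\P(\langle\theta,X_n\rangle\ge m+s\sqrt{g_n})\ge\e^{-(1/2+\delta)g_n}.
\]
Domination with $R=2$ then gives, again for large $n$ and uniformly in $\theta$,
\[
\P(\langle\theta,Y_n\rangle\ge m+(s-\delta)\sqrt{g_n})\ge\e^{-(1/2+3\delta)g_n}.
\]
By the Gaussian tail bound,
\[
m+(s-\delta)\sqrt{g_n}\le m'+s'\sqrt{(1+6\delta)g_n}.
\]
Adding the same inequality for $-\theta$ cancels the means and leaves $s\le\delta+s'\sqrt{1+6\delta}$. Thus
\[
s^2\le(1+\delta)(1+6\delta)s'^2+\delta+\delta^2,
\]
and $\eta(\mu_n,\nu_n)\le13\delta$ for large $n$.
\end{proof}

The next lemma is standard (compare \cite{jo}) and does not use Gaussianity.

\begin{lem}\label{ldp}
Assume that $(g_n^{-1/2}Y_n)_n$ satisfies an LDP at speed $g$ with a good rate function $I$. Then $(g_n^{-1/2}X_n)_n$ satisfies the same LDP if and only if $(X_n)_n$ and $(Y_n)_n$ are LD equivalent at speed $g$.
\end{lem}

\begin{proof}
Assume LD equivalence. The upper bound for a closed set $F$ follows from \eqref{dom}, because $\inf_{F^\delta}I\to\inf_FI$ as $\delta\to0$ for a good rate function. The lower bound follows from the reverse domination applied to small balls.

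Conversely, cover $\{I\le R+1\}$ by finitely many open balls $B_i$ of radius $\delta/3$ centered in it, and let $B_i'$ be the concentric open balls of radius $\delta/2$. For large $n$ the two LDP's give
\begin{gather*}
\P\bigl(g_n^{-1/2}X_n\notin\textstyle\bigcup_iB_i\bigr)\le\e^{-Rg_n},\\
\P(g_n^{-1/2}X_n\in B_i)\le\e^{\delta g_n/2}\,\P(g_n^{-1/2}Y_n\in B_i').
\end{gather*}
If $B_i$ meets $A$, then $B_i'\subset A^\delta$. Summing over these $i$ gives \eqref{dom} for large $n$. The reverse domination is symmetric.
\end{proof}

For a constant sequence $(\nu_n)_n$ we recover a criterion which is essentially that of \cite{arcones}.

\begin{cor}\label{fixed}
Let $\nu$ be a Gaussian probability and $(X_n)_n$ a Gaussian sequence. Then $(g_n^{-1/2}X_n)_n$ satisfies the LDP at speed $g$ with rate function $I_\nu$ if and only if $\|Q_{\mu_n}-Q_\nu\|\to0$ and $g_n^{-1/2}X_n\to0$ in probability.
\end{cor}

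\begin{proof}
Take $\nu_n=\nu$ and use \cite{dv}, Lemma \ref{ldp} and Theorem \ref{main}. As $\|Q_\nu\|<\infty$, the two conditions on $\eta$ amount to $\|Q_{\mu_n}-Q_\nu\|\to0$. Convergence to $0$ in probability gives \eqref{overlap} for any coupling. It is also a consequence of the LDP, since $I_\nu$ is good and vanishes only at $0$.
\end{proof}

This contains Theorem 1.1 of \cite{baldi}. Indeed convergence in law implies tightness and the uniform convergence of the characteristic functionals on the unit ball of $E'$, and the moduli of these functionals are $\e^{-Q_{\mu_n}/2}$.

\section{Exponential equivalence}\label{s4}
Let $\Phi$ be the standard normal distribution function. If $\|Q_\nu\|\le\sigma^2$, Borell's isoperimetric inequality \cite{borell} gives
\[
\Phi^{-1}(\nu(B^r))\ge\Phi^{-1}(\nu(B))+r/\sigma .
\]
Comparing densities, $\Phi(u-t)\le\e^{-t^2/2}\Phi(u)$ for $u\le0\le t$. Hence
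\begin{equation}\label{iso}
\nu(B)\le\e^{-r^2/(2\sigma^2)}\nu(B^r)\qquad\text{whenever }\nu(B^r)\le\tfrac12 .
\end{equation}
This gain will remove the factor $\e^{\delta g_n}$ from \eqref{dom}.

\begin{proof}[Proof of Theorem \ref{main2}]
Let $\sigma^2>0$ bound all the weak variances.

iii)$\Rightarrow$i). The conditions on $\eta$ are immediate. Markov's inequality and Lemma \ref{coup} give $D\le2W_1^2+2\log2$. So Theorem \ref{main} applies.

i)$\Rightarrow$ii). Fix $\delta,R>0$. Let $r=\delta\sqrt{g_n}$ and $0<\delta'<\min(\delta,\delta^2/(2\sigma^2))$. For large $n$, domination with parameters $\delta'$ and $R+1$ shows that $\mu_n(A)\le2\e^{\delta'g_n}\nu_n(A^r)$ whenever $\mu_n(A)\ge\e^{-Rg_n}$. With \eqref{iso} for $B=A^r$ we obtain, for large $n$,
\begin{equation}\label{half}
\mu_n(A)\ge\e^{-Rg_n}\quad\Longrightarrow\quad\nu_n(A^{2r})>\min(\mu_n(A),\tfrac12).
\end{equation}
The same holds with $\mu_n$ and $\nu_n$ exchanged.

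Suppose that $\mu_n(A)>\nu_n(A^{3r})+\e^{-Rg_n}$ for some $A$. Then $\nu_n(A^{3r})>\frac12$ by \eqref{half}. The set $B=E\setminus A^{3r}$ satisfies $B^{2r}\cap A=\emptyset$, so
\[
\tfrac12>\nu_n(B)>\mu_n(B^{2r})+\e^{-Rg_n}.
\]
This contradicts the exchanged form of \eqref{half}. By Strassen's theorem there are, for large $n$, couplings with $\P(\|X_n-Y_n\|>3\delta\sqrt{g_n})\le\e^{-Rg_n}$. Letting $\delta\to0$ and $R\to\infty$ slowly enough with $n$ gives \eqref{ee}.

ii)$\Rightarrow$iii). Clearly ii) implies i). Theorem \ref{main} and the bound on the weak variances then give $\|Q_{\mu_n}-Q_{\nu_n}\|\to0$. Let $f$ be 1-Lipschitz. By the Gaussian Poincar\'e inequality, $f(X_n)$ and $f(Y_n)$ have variance at most $\sigma^2$, so each is within $2\sigma$ of its mean with probability at least $\frac34$. As soon as $\P(\|X_n-Y_n\|>\delta\sqrt{g_n})<\frac12$, it follows that
\[
|\E f(X_n)-\E f(Y_n)|\le\delta\sqrt{g_n}+4\sigma .
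\]
By Kantorovich duality the same bound holds for $W_1(\mu_n,\nu_n)$, and $\delta$ is arbitrary.
\end{proof}

We now ask whether the couplings in \eqref{ee} can be chosen with a Gaussian difference. Let $\mathcal Q$ be the set of finite sums $q(\theta)=\sum_ic_i\langle\theta,x_i\rangle^2$ with $c_i\in\R$ and $x_i\in E$. Its nonnegative elements are the forms $Q_\mu$ of the finite dimensional Gaussian laws. For $q\in\mathcal Q$ put
\[
\|q\|_+=\inf\bigl\{\max(\|q_1\|,\|q_2\|);\ q=q_1-q_2,\ q_1,q_2\in\mathcal Q,\ q_1,q_2\ge0\bigr\}.
\]
We say that $E$ has {\it property (F)} if $\|q\|_+\le C\|q\|$ on $\mathcal Q$ for some constant $C$. Such decompositions, and their relation with factorization through Hilbert space, are studied in \cite{kkv}. Part 3) below is essentially known from \cite{pisier} and \cite{kkv}.

\begin{theorem}\label{gauss}
Fix a speed $g$ and consider pairs of centered Gaussian sequences with bounded weak variances and $\E\|X_n\|+\E\|Y_n\|=o(\sqrt{g_n})$.
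\begin{itemize}
\item[1)] If $E$ has property (F), every such pair that is LD equivalent satisfies \eqref{ee} for some jointly Gaussian couplings.
\item[2)] Otherwise there is such a pair which is exponentially equivalent and for which all couplings with Gaussian differences $X_n-Y_n$ satisfy
\[
\liminf_{n\to\infty}\frac1{g_n}\log\P(\|X_n-Y_n\|>\delta\sqrt{g_n})\ge-\frac92\,\delta^2\qquad\text{for every }\delta>0 .
\]
\item[3)] Spaces of cotype 2 have property (F). The spaces $c_0$, $\mathcal C([0,1])$ and $\ell_p$, $2<p<\infty$, do not.
\end{itemize}
\end{theorem}

\begin{proof}
We write $Q_X$ for the form of the law of $X$.

1) Truncating a series expansion, write $X_n=X_n'+X_n''$ with independent centered Gaussian summands, $X_n'$ finite dimensional and $\|Q_{X_n''}\|\to0$. Do the same for $Y_n$. By Theorem \ref{main2}, $\|Q_{X_n'}-Q_{Y_n'}\|\to0$. Property (F) gives finite dimensional centered Gaussian r.v.'s $U_n,V_n$, with weak variances tending to $0$, such that
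\[
Q_{X_n'}+Q_{V_n}=Q_{Y_n'}+Q_{U_n}.
\]
With independent summands, $X_n'+V_n$ and $Y_n'+U_n$ thus have the same law. Realize the pairs $(X_n',V_n)$ and $(Y_n',U_n)$ with equal sums and conditionally independent given this sum. Then add independent copies of $X_n''$ and $Y_n''$.

The resulting coupling is jointly Gaussian. The difference
\[
Z_n=X_n-Y_n=U_n-V_n+X_n''-Y_n''
\]
has weak variance $s_n^2\to0$, and $\E\|Z_n\|=o(\sqrt{g_n})$ by assumption. So \eqref{ee} follows from the concentration bound $\P(\|Z_n\|>\E\|Z_n\|+t)\le\e^{-t^2/(2s_n^2)}$.

2) Choose $q_j\in\mathcal Q$ with $\|q_j\|_+=1$ and $\|q_j\|\to0$. Write $q_j=Q_{U_j}-Q_{V_j}$, where $U_j,V_j$ are finite dimensional centered Gaussian r.v.'s of weak variance at most $2$. Let $X_n=U_{j(n)}$ and $Y_n=V_{j(n)}$, with $j(n)\to\infty$ so slowly that $\E\|X_n\|+\E\|Y_n\|=o(\sqrt{g_n})$. By Theorem \ref{main2} these sequences are exponentially equivalent.

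Take any coupling and let $s^2=\sup_{\|\theta\|\le1}\E\langle\theta,X_n-Y_n\rangle^2$. For $t>0$ put
\[
Z_\pm=\tfrac12\bigl(t(X_n+Y_n)\pm t^{-1}(X_n-Y_n)\bigr).
\]
Then $q_{j(n)}(\theta)=\E\langle\theta,Z_+\rangle^2-\E\langle\theta,Z_-\rangle^2$. Both terms are nonnegative elements of $\mathcal Q$, of norm at most $\frac14(t\sqrt8+s/t)^2$. Minimizing over $t$ gives $1\le\sqrt8\,s$, hence $s>\frac13$. If $X_n-Y_n$ is Gaussian, a single functional therefore shows that
\[
\P(\|X_n-Y_n\|>\delta\sqrt{g_n})\ge2\Phi(-3\delta\sqrt{g_n}).
\]

3) Pisier's factorization theorem (\cite{pisier}, Theorem 4.1) states that if $F_1'$ and $F_2$ have cotype 2, every finite rank operator $u:F_1\to F_2$ factors as $u=BA$ through a Hilbert space with $\|A\|\|B\|\le C\|u\|$, where $C$ depends only on the two cotype constants.

Let $E$ have cotype 2 and let $F\subset E$ be the span of the vectors defining $q\in\mathcal Q$. Then $q(\theta)=\langle\theta,u\theta\rangle$ for a symmetric $u:F'\to F$, and $\|u\|\le2\|q\|$ by polarization. Factor $u$ with $\|A\|=\|B\|$. The identity
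\[
q(\theta)=\tfrac14|A\theta+B^*\theta|^2-\tfrac14|A\theta-B^*\theta|^2
\]
gives $\|q\|_+\le2C\|q\|$.

Each of the other spaces contains $\ell_p^d$ isometrically for all $d$, with a fixed $p\in(2,\infty]$. For $d$ a power of $2$ let $W$ be the normalized Walsh--Hadamard matrix. It is symmetric and orthogonal, with entries $\pm d^{-1/2}$. By the Riesz--Thorin theorem the form $q(\theta)=\sum_{i,j}W_{ij}\langle\theta,e_i\rangle\langle\theta,e_j\rangle$ has $\|q\|\le d^{1/p-1/2}\to0$.

Restrict a decomposition $q=q_1-q_2$ to the span of norm one extensions of the coordinate functionals. This gives $W=A_1-A_2$ with positive semidefinite matrices $A_i$ whose diagonal entries are at most $\|q_i\|$. Since $d=\operatorname{tr}W^2\le\operatorname{tr}A_1+\operatorname{tr}A_2$, we get $\|q\|_+\ge\frac12$.
\end{proof}

\section{Examples and concluding remarks}\label{s5}
In this section $\xi_1,\xi_2,\dots$ are independent standard normal r.v.'s.

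\begin{example}
For diagonal laws on $E=\ell_2$ the critical speed is explicit. (Related closed forms for entropy-transport problems between Gaussian laws are in \cite{janati}.) Let $\mu,\nu$ be the laws of $(a_k\xi_k)_k$ and $(b_k\xi_k)_k$, where $a_k=\sinh\alpha_k$ and $b_k=\sinh\beta_k$ are positive and square summable. We claim that
\[
D(\mu,\nu)=\sum_k\log\cosh(\alpha_k-\beta_k).
\]
Entropy relative to a product law is superadditive, with equality for product laws, so it suffices to treat one coordinate. If the marginals of $\pi$ have second moments $u^2,v^2$, its cost is at least
\[
\frac{u^2}{2a^2}+\frac{v^2}{2b^2}-1-\log\frac{uv}{ab}+\frac{(u-v)^2}2,
\]
with equality for the law of $(u\xi_1,v\xi_1)$. For fixed $w=uv$ the minimum is
\[
w(\coth\alpha\coth\beta-1)-1-\log\frac w{ab},
\]
and minimizing over $w$ gives $\log\cosh(\alpha-\beta)$.

Moreover $\eta(\mu,\nu)=\sup_k(\cosh^2\alpha_k/\cosh^2\beta_k-1)^+$, and for $\alpha,\beta\ge0$
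\[
\log\cosh(\alpha-\beta)\le|\log\cosh\alpha-\log\cosh\beta|\le|\alpha-\beta| .
\]
By Theorem \ref{main}, two sequences of such laws are LD equivalent at speed $g$ if and only if
\[
\sup_k|\alpha_{n,k}-\beta_{n,k}|\to0\qquad\text{and}\qquad\sum_k(\alpha_{n,k}-\beta_{n,k})^2=o(g_n).
\]
Small standard deviations thus enter through their differences, and large ones through their ratios.
\end{example}

\begin{example}
In an infinite dimensional space $E$, any sequence $d_n\ge1$ occurs as a critical speed. Let $k=k_n\ge nd_n$ be an integer. By Dvoretzky's theorem there are $x_1,\dots,x_k\in E$ with $|t|\le\|\sum t_ix_i\|\le2|t|$ for all $t\in\R^k$. Put
\[
Z_n=\sqrt{d_n/k}\,\sum_{i\le k}\xi_ix_i .
\]
The weak variance of $Z_n$ is at most $4/n$, and $\frac12\sqrt{d_n}\le\|Z_n\|\le3\sqrt{d_n}$ with probability tending to $1$. Let $Y$ be any Gaussian r.v.\ independent of the $\xi_i$. By Corollary \ref{fixed}, $(g_n^{-1/2}(Y+Z_n))_n$ satisfies the same LDP as $(g_n^{-1/2}Y)_n$ exactly when $d_n=o(g_n)$.

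Take now $d_n=1$ and $Y=0$. At every speed, $(g_n^{-1/2}Z_n)_n$ satisfies an LDP with a good rate function, so it is exponentially tight (\cite{dz}, Exercise 4.1.10). But $(Z_n)_n$ is not tight: a limit point in law could only be $0$, whereas $\P(\|Z_n\|\ge\frac12)\to1$. This is the negative answer to the question in \cite{baldi}. It uses only the exponentially tight case of our results and could also be derived from \cite{arcones}.
\end{example}

\begin{example}
In this example exponential equivalence holds even at speeds for which the rescaled r.v.'s go to infinity, and Gaussian differences give it at no speed. Let $E=c_0$, $d=2^n$, $\xi=(\xi_1,\dots,\xi_d)$ and let $W$ be the Walsh--Hadamard matrix of order $d$. Set
\[
X_n=(\xi,W\xi,0,0,\dots),\qquad Y_n=(\xi,-W\xi,0,0,\dots).
\]
The weak variances equal $1$ and $\|Q_{\mu_n}-Q_{\nu_n}\|\le2d^{-1/2}$.

Let $t=2\sqrt{\log n}$. Put $\xi_i'=\xi_i$ if $|\xi_i|>t$, and $\xi_i'=-\xi_i$ otherwise. The vector $\xi'$ is standard normal, so we may build $Y_n$ from $\xi'$. Then
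\[
X_n-Y_n=(\xi-\xi',W\zeta,0,\dots),\qquad\zeta_i=2\xi_i1_{\{|\xi_i|>t\}} .
\]
We have $\|\xi-\xi'\|_\infty\le2t$, and $\E\zeta_1^2\le4\sqrt3\,\e^{-t^2/4}=4\sqrt3/n$ by the Cauchy--Schwarz inequality. Given the $|\zeta_i|$, each coordinate of $W\zeta$ is a Rademacher sum of variance $|\zeta|^2/d$. Hence
\[
\E\|W\zeta\|_\infty\le\sqrt{2\log(2d)\,\E\zeta_1^2}=O(1).
\]
Thus $W_1(\mu_n,\nu_n)=O(\sqrt{\log n})$. By Theorem \ref{main2} the two sequences are exponentially equivalent whenever $g_n/\log n\to\infty$. This includes speeds $g_n=o(n)$, for which $g_n^{-1/2}\|X_n\|\to\infty$ in probability.

On the other hand $X_n$ and $Y_n$ live in orthogonal subspaces of $\R^{2d}$. In any coupling the squared Euclidean norm of $X_n-Y_n$ has mean $4d$, so one coordinate has variance at least $2$. If the difference is Gaussian, \eqref{ee} therefore fails at every speed.
\end{example}

\begin{example}
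The equivalence in Theorem \ref{main2} does not survive any growth of the weak variances. Let $s_n\to\infty$ as slowly as we wish, with $s_n=o(\sqrt{g_n})$. In $E=\R$ take
\[
X_n=s_n\xi_1,\qquad Y_n=s_n\xi_1+\sqrt{g_n}.
\]
The variances coincide and $D(\mu_n,\nu_n)\le H(\nu_n|\mu_n)=g_n/(2s_n^2)$, so the sequences are LD equivalent. However $g_n^{-1/2}X_n\to0$ and $g_n^{-1/2}Y_n\to1$ in probability, and both ii) and iii) fail.
\end{example}

Two points remain open. Without a bound on the weak variances, condition iii) of Theorem \ref{main2} still implies LD equivalence, with the same proof, but we do not know whether it implies exponential equivalence. Nor do we know the best power of $\eps$ in the last term of \eqref{fun}. Two distinct Dirac masses show that this term cannot be smaller than $D/\eps$.

\begin{thebibliography}{99}
\bibitem{arcones} M. A. Arcones, {\it The large deviation principle for stochastic processes. II}, Theory Probab. Appl. {\bf 48} (2004), 19--44.
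\bibitem{baldi} P. Baldi, {\it Tightness and exponential tightness of Gaussian probabilities}, ESAIM Probab. Stat. {\bf 24} (2020), 113--126. Numbering as in arXiv:2001.02516.
\bibitem{bgl} S. G. Bobkov, I. Gentil and M. Ledoux, {\it Hypercontractivity of Hamilton--Jacobi equations}, J. Math. Pures Appl. {\bf 80} (2001), 669--696.
\bibitem{bog} V. I. Bogachev, {\it Gaussian measures}, Amer. Math. Soc., 1998.
\bibitem{borell} C. Borell, {\it The Brunn--Minkowski inequality in Gauss space}, Invent. Math. {\bf 30} (1975), 207--216.
\bibitem{chevet} S. Chevet, {\it Gaussian measures and large deviations}, Probability in Banach spaces IV, Lecture Notes in Math. 990, Springer, 1983, 30--46.
\bibitem{dz} A. Dembo and O. Zeitouni, {\it Large deviations techniques and applications}, 2nd ed., Springer, 1998.
\bibitem{dv} M. D. Donsker and S. R. S. Varadhan, {\it Asymptotic evaluation of certain Markov process expectations for large time. III}, Comm. Pure Appl. Math. {\bf 29} (1976), 389--461.
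\bibitem{dudley} R. M. Dudley, {\it Real analysis and probability}, Cambridge Univ. Press, 2002.
\bibitem{janati} H. Janati, B. Muzellec, G. Peyr\'e and M. Cuturi, {\it Entropic optimal transport between unbalanced Gaussian measures has a closed form}, Adv. Neural Inf. Process. Syst. {\bf 33} (2020).
\bibitem{jo} T. Jiang and G. L. O'Brien, {\it The metric of large deviation convergence}, J. Theoret. Probab. {\bf 13} (2000), 805--824.
\bibitem{kkv} N. Kalton, S. V. Konyagin and L. Vesel\'y, {\it Delta-semidefinite and delta-convex quadratic forms in Banach spaces}, Positivity {\bf 12} (2008), 221--240.
\bibitem{lms} M. Liero, A. Mielke and G. Savar\'e, {\it Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures}, Invent. Math. {\bf 211} (2018), 969--1117.
\bibitem{maurey} B. Maurey, {\it Some deviation inequalities}, Geom. Funct. Anal. {\bf 1} (1991), 188--197.
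\bibitem{pisier} G. Pisier, {\it Factorization of linear operators and geometry of Banach spaces}, CBMS Regional Conf. Ser. in Math. 60, Amer. Math. Soc., 1986.
\bibitem{strassen} V. Strassen, {\it The existence of probability measures with given marginals}, Ann. Math. Statist. {\bf 36} (1965), 423--439.
\bibitem{wang} F.-Y. Wang, {\it Logarithmic Sobolev inequalities on noncompact Riemannian manifolds}, Probab. Theory Related Fields {\bf 109} (1997), 417--424.
\end{thebibliography}
\end{document}
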